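# Near-Optimality of Local Minima in the Semi-Relaxed Information Bottleneck: Gaussian versus Finite Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information Bottleneck (IB) problem is non-convex, and its iterative solvers carry only local guarantees. Nevertheless, the Alternating Bregman Projection (ABP) algorithm for the semi-relaxed IB model is reported to compute the Gaussian IB curve accurately. In this paper, we ask how bad a local minimum at which this algorithm stops can be. For every jointly Gaussian source, we prove that such a minimum has excess rate $O(\delta^{1-\varepsilon})$ as $\delta\to0$, where $\delta$ is the largest probability of a bottleneck symbol. Conversely, near-optimality forces $\delta$ to be small. We also give an explicit dimension-free bound on the excess rate per coordinate, and show that halving the symbols destabilizes every suboptimal fixed point. The proofs confine the Lagrange multiplier between a Fisher information bound and a second order condition. Finite sources behave differently: every positive finite source with distinct channel rows has tensor powers with local minima that survive all splittings of symbols and have excess rate linear in the block length.

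## I. Introduction

The Information Bottleneck (IB) problem [1] compresses an observation $X$ into a variable $T$ that remains informative about a target $Y$. Its optimal trade-off is the relevance-compression (RI) function

$$R(I)=\inf\{I(T;X):\ Y\leftrightarrow X\leftrightarrow T,\ I(T;Y)\ge I\}.$$

The Blahut-Arimoto (BA) algorithm [1] and the ADMM method [2] approach this problem with a fixed multiplier. Chen, Wu, Ye, Wu, Zhang and Wu [3] introduced a semi-relaxed model and the Alternating Bregman Projection (ABP) algorithm, which fixes $I$ and solves for the multiplier. The guarantees stated for these methods are local, and the general problem is NP-hard [4]. However, the experiments in [3] report no difficulty with poor solutions on the Gaussian and Bernoulli models. This suggests a question: *do these models have bad local minima at all, once the probability is spread over many bottleneck symbols?*

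Earlier work does not settle this. The Gaussian IB was solved over linear Gaussian encoders in [5], and the entropy power inequality shows that this solution is globally optimal [6]. Fisher information proofs of related Gaussian extremal inequalities appear in [7], [8]. These results identify the optimum, whereas the fixed points of ABP have finite alphabets and are not Gaussian. The stability of a symbol under splitting has been studied in deterministic annealing [9] and for IB phase transitions [10]–[12], where it serves as a local criterion. Closest in spirit is the use of Stein's identity to describe local minima of Gaussian mixture likelihoods [13]. The global convergence of a BA flow for Gaussian sources [14] concerns a fixed distortion measure, for which the problem is convex.

In this work, we answer the question for Gaussian sources of any dimension. The multiplier returned by ABP turns out to bound the excess rate, and local minimality in turn bounds the multiplier. Hence local minima approach $R(I)$ if and only if their largest symbol probability tends to zero. To our knowledge, this is the first global guarantee for finite-alphabet local minima of the Gaussian IB. We then show that the conclusion fails for tensor powers of positive finite sources, including the Bernoulli model.

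## II. Problem Formulation

Let $T\in\{1,\dots,N\}$ and $w_j(x)=P(T=j\mid X=x)$. Given a probability vector $r$ and distributions $z_j$ on the alphabet of $Y$, put $d_j(x)=-E[\log z_j(Y)\mid X=x]$ and $\hat I=I-H(Y)$. Densities and differential entropies are used for continuous sources, and logarithms are natural. The semi-relaxed IB model [3] is

$$\min_{w,r,z}\ f(w,r)=E\log\frac{w_T(X)}{r_T}\qquad\text{s.t.}\quad E\,d_T(X)+\hat I\le0. \tag{1}$$

Every feasible triple satisfies $f\ge I(T;X)$ and $I(T;Y)\ge I$. Local minimality refers to total variation in $P_{XT}$, $r$ and each $z_j$. We assume $0<I<I(X;Y)$.

A *fixed point* of ABP is a triple that satisfies, for some $\lambda\in(0,\infty)$,

$$w_j(x)=\frac{r_je^{-\lambda d_j(x)}}{Z(x)},\quad r_j=P(T=j),\quad z_j=P_{Y|T=j},\quad I(T;Y)=I, \tag{2}$$

where $Z=\sum_jr_je^{-\lambda d_j}$. Symbols with $r_j=0$ are deleted. We write $q_j=P_{X|T=j}$ and

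$$\Delta=I(T;X)-R(I),\qquad \delta=\max_jr_j,\qquad \kappa=E\,w_T(X).$$

Thus $\Delta$ is the excess rate, and $\kappa$ is the probability that two independent encodings of the same $X$ coincide. Note that $E\operatorname{Var}(d_T(X)\mid X)>0$, since otherwise $w_j\equiv r_j$ and $I=0$.

A *refinement* replaces each symbol $j$ by finitely many copies $(\theta w_j,\theta r_j,z_j)$, with positive fractions $\theta$ summing to one. It is again a fixed point, with the same $\lambda$ and $\Delta$.

The *jointly Gaussian model* is

$$Y_i=\rho_iX_i+\sqrt{1-\rho_i^2}\,S_i,\qquad 1>\rho_1\ge\dots\ge\rho_n>0,$$

where $X,S$ are independent standard Gaussian vectors in $\mathbb R^n$, with density $\varphi$. Every jointly Gaussian pair with $0<I(X;Y)<\infty$ takes this form in canonical coordinates, because uncorrelated coordinates do not enter the encoder in (2). Define

$$\gamma_i=\frac{\rho_i^2}{1-\rho_i^2},\qquad v_i(\mu)=\frac1{\max\{1,(\mu-1)\gamma_i\}},$$

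$$R_*(\mu)=-\frac12\sum_i\log v_i(\mu),\qquad I_*(\mu)=-\frac12\sum_i\log\big(1-\rho_i^2+\rho_i^2v_i(\mu)\big).$$

There is a unique $\lambda_I>\rho_1^{-2}$ with $I_*(\lambda_I)=I$, and $R(I)=R_*(\lambda_I)$, $R'(I)=\lambda_I$ [5], [6]. We put $v=v_1(\lambda_I)=1/((\lambda_I-1)\gamma_1)<1$. Sections III and IV concern this model.

## III. Fixed Points of the Jointly Gaussian Model

### A. The First Order Condition

We first estimate the Fisher information of the encoder. Let $U=\nabla\log w_T(X)$.

**Lemma 1.** *At every fixed point, $1+EU_i^2\le1/v_i(\lambda)$. Moreover, $\|U_i\|_k\le2\lambda\sqrt{\gamma_i}\,\|S_1\|_k$ for every $k\ge1$.*

*Proof.* Let $\omega_j(y)=P(T=j\mid Y=y)$ and $V=\nabla\log\omega_T(Y)$. The variables $S_i'=(X_i-\rho_iY_i)/\sqrt{1-\rho_i^2}$ are standard Gaussian and independent of $Y$. Differentiating the Gaussian kernel in $\omega_j(y)=E[w_j(X)\mid Y=y]$ gives

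$$V_i=\sqrt{\gamma_i}\,E[S_i'\mid Y,T]. \tag{3}$$

Since $r_j>0$, we have $\omega_j(y)\ge ce^{-C|y|^2}$. Also, (3) gives $|\partial_i\log\omega_j|\le\sqrt{2\gamma_i\log(1/\omega_j)}$. As $z_j=\varphi\omega_j/r_j$, the functions $d_j$ and $\log w_j$ are smooth and grow at most quadratically, and their gradients grow at most linearly. This justifies the differentiations below.

Placing the derivative on $w_j$ instead of the kernel gives

$$V_i=\rho_iE[U_i\mid Y,T]. \tag{4}$$

From $\sum_jw_j=1$ we get $E[U\mid X,Y]=E[U\mid X]=0$. Hence differentiating (2) gives

$$U_i=\lambda\rho_i\big(E[V_i\mid X,T]-E[V_i\mid X]\big). \tag{5}$$

Equations (3) and (5) prove the moment bound.

Put $u=EU_i^2$. Multiplying (5) by $U_i$ and using (4), we obtain

$$u=\lambda\rho_iE[U_iV_i]=\lambda EV_i^2.$$

We now follow the projection argument of Stam and Blachman [15], [16]. By (3) and (4), for every $\theta$ the variable $V_i$ is a conditional expectation of $\theta\rho_iU_i+(1-\theta)\sqrt{\gamma_i}S_i'$. Since $E[U_iS_i']=0$,

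$$\frac u\lambda\le\min_\theta\big\{\theta^2\rho_i^2u+(1-\theta)^2\gamma_i\big\}=\frac{\rho_i^2u\gamma_i}{\rho_i^2u+\gamma_i}.$$

Thus either $u=0$ or $u\le\lambda\gamma_i-\gamma_i/\rho_i^2=(\lambda-1)\gamma_i-1$. ∎

Consequently, the multiplier that ABP computes is an error certificate.

**Theorem 1.** *Every fixed point satisfies $I(T;X)\le R_*(\lambda)$. In particular,*

$$\lambda\ge\lambda_I,\qquad \Delta\le\frac n2\log\frac{\lambda-1}{\lambda_I-1}. \tag{6}$$

*Proof.* The entropy–Fisher information inequality [15], [17], after scaling each coordinate, states that

$$h(q)\ge\frac12\sum_i\log\frac{2\pi e}{J_i(q)},\qquad J_i(q)=\int q\,(\partial_i\log q)^2 .$$

Since $q_j=w_j\varphi/r_j$, we have $\sum_jr_jJ_i(q_j)=E(U_i-X_i)^2=1+EU_i^2$. Jensen's inequality and Lemma 1 give

$$R_*(\lambda_I)\le I(T;X)\le\frac12\sum_i\log(1+EU_i^2)\le R_*(\lambda).$$

Both claims in (6) follow from the formula for $R_*$. ∎

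### B. The Second Order Condition

In the semi-relaxed model, $z$ can be perturbed freely, and one $w$-update of ABP then restores feasibility. For a coordinate $i$, define

$$\xi_j(x)=x_i-E[X_i\mid T=j],\qquad \xi=\xi_T(X),\qquad \zeta=Y_i-E[Y_i\mid T].$$

Let $\hat d_j$ be $d_j-\sum_kw_kd_k$, scaled by a common constant so that $\hat d=\hat d_T(X)$ has $E\hat d^{\,2}=1$. For $c\in\mathbb R^N$, put

$$Q_i(c)=E[c_T^2\zeta^2]-\lambda\rho_i^2\Big\{E\operatorname{Var}(c_T\xi\mid X)-\big(E[c_T\xi\hat d]\big)^2\Big\}.$$

We call a fixed point *stable* if $Q_i(c)\ge0$ for all $i$ and $c$. The term containing $\hat d$ comes from updating the multiplier. It makes stability a weaker requirement than its fixed-multiplier counterpart (compare [11]).

**Lemma 2.** *Through every fixed point there is a feasible curve of (1) along which $f'(0)=0$ and $f''(0)=\lambda Q_i(c)$. Hence every fixed point that is a local minimum is stable.*

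*Proof.* Keep $r$ fixed and take $z_j^t(y)\propto z_j(y)e^{tc_jy_i}$. At $t=0$, the corresponding metric satisfies

$$\partial_td_j^t=-c_j\rho_i\xi_j,\qquad \partial_t^2d_j^t=c_j^2\operatorname{Var}(Y_i\mid T=j).$$

Consider the smooth function

$$F(t,\mu)=-E\log\sum_jr_je^{-\mu d_j^t(X)}+\mu\hat I .$$

For the encoder $w_j\propto r_je^{-\mu d_j^t}$, the left side of the constraint in (1) equals $F_\mu$, and the objective equals $F-\mu F_\mu$. At $(0,\lambda)$, we have $F_t=F_\mu=0$ and

$$F_{\mu\mu}=-E\operatorname{Var}(d_T(X)\mid X)<0,\qquad F_{t\mu}=\lambda\rho_i\sqrt{-F_{\mu\mu}}\;E[c_T\xi\hat d],$$

$$F_{tt}=\lambda E[c_T^2\zeta^2]-\lambda^2\rho_i^2E\operatorname{Var}(c_T\xi\mid X).$$

The implicit function theorem gives $\mu(t)$ with $F_\mu(t,\mu(t))=0$. Along this feasible curve $f=F(t,\mu(t))$, so $f''(0)=F_{tt}-F_{t\mu}^2/F_{\mu\mu}=\lambda Q_i(c)$. ∎

The next lemma selects the coordinate to be perturbed.

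**Lemma 3.** *At every fixed point, some coordinate $i$ satisfies*

$$E\xi^2\ge v,\qquad E\zeta^2\le\lambda_I\rho_i^2E\xi^2. \tag{7}$$

*Proof.* Let $\sigma_i^2=E\operatorname{Var}(X_i\mid T)\le1$. The maximum entropy bound gives

$$I\ge-\frac12\sum_i\log(1-\rho_i^2+\rho_i^2\sigma_i^2).$$

If $\sigma_i^2<v_i(\lambda_I)$ held whenever $v_i(\lambda_I)<1$, the right side would exceed $I_*(\lambda_I)=I$. Hence some $i$ has $\sigma_i^2\ge1/((\lambda_I-1)\gamma_i)\ge v$. Since $E\zeta^2=1-\rho_i^2+\rho_i^2\sigma_i^2$, this gives (7). ∎

From now on, $i$ denotes this coordinate.

**Theorem 2.** *Split every symbol of a fixed point into two equal copies, and let $c=\pm1$ on the two copies. Then*

$$Q_i(c)\le-\frac{2(1-\rho_1^2)\Delta}{n}\,E\zeta^2 .$$

*Moreover, $k$ linearized ABP iterations amplify this perturbation of the decoders, in $L^2$, by at least $\big(1+2(1-\rho_1^2)\Delta/n\big)^k$.*

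*Proof.* By symmetry, $E[c_T\xi\mid X]=0$ and $E[c_T\xi\hat d]=0$. Hence (7) gives

$$Q_i(c)=E\zeta^2-\lambda\rho_i^2E\xi^2\le-(\lambda/\lambda_I-1)E\zeta^2 .$$

By (6) and $\lambda_I>\rho_1^{-2}$,

$$\lambda/\lambda_I-1\ge(1-1/\lambda_I)(e^{2\Delta/n}-1)\ge2(1-\rho_1^2)\Delta/n .$$

For the second claim, give the two copies the decoders $z_j(1\pm tb_j)$ to first order, where $b=b_T(Y)$ and $E[b\mid T]=0$. The first order changes of $Z$, of the multiplier and of $r$ vanish. One iteration therefore maps $b$ to $\lambda E\big[E[b\mid X,T]\mid Y,T\big]$. This operator is self-adjoint and non-negative. Its Rayleigh quotient at $\zeta$ is $\lambda\rho_i^2E\xi^2/E\zeta^2\ge\lambda/\lambda_I$. Jensen's inequality for the spectral measure of $\zeta$ completes the proof. ∎

## IV. Near-Optimality of Local Minima

Theorem 2 uses exact copies of symbols, which an arbitrary local minimum need not contain. In this section, we show that small symbol probabilities suffice. We perturb one symbol at a time. Taking $c$ to be the indicator of $j$, stability gives

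$$\lambda\rho_i^2(\alpha_j-\beta_j^2)\le E[\zeta^2\mathbf 1_{T=j}], \tag{8}$$

where, with all functions evaluated at $X$,

$$\alpha_j=E[w_j(1-w_j)\xi_j^2],\qquad \beta_j=E[w_j\xi_j\hat d_j].$$

### A. A Dimension-Free Estimate

Let $\psi(a)=11a\log(e/a)$, which is increasing on $[0,1]$.

**Lemma 4.** *We have $Ee^{3\xi^2/32}\le2$. Every random variable $A\in[0,1]$ satisfies $E[A\xi^2]\le\psi(EA)$.*

*Proof.* Since $\xi^2\le2X_i^2+2E[X_i\mid T]^2$, the Cauchy–Schwarz and Jensen inequalities give $Ee^{3\xi^2/32}\le Ee^{3X_i^2/8}=2$. Jensen's inequality under the measure $A\,dP/EA$ then gives $\frac3{32}E[A\xi^2]\le EA\cdot\log(2/EA)$. ∎

**Theorem 3.** *At a stable fixed point, let $\eta=\psi(\kappa)+\psi(\delta)$. If $\lambda_I\gamma_1\eta\le1/2$, then*

$$\Delta/n\le\lambda_I\gamma_1\eta .$$

*Proof.* Lemma 4 gives $\sum_j\alpha_j=E\xi^2-E[w_T(X)\xi^2]\ge E\xi^2-\psi(\kappa)$. It also gives

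$$\sum_j\beta_j^2\le\sum_jE[\xi^2\mathbf 1_{T=j}]\,E[\hat d^{\,2}\mathbf 1_{T=j}]\le\psi(\delta).$$

Summing (8) and using (7), we obtain $\lambda(E\xi^2-\eta)\le\lambda_IE\xi^2$, and so $\lambda(1-\eta/v)\le\lambda_I$. Since $\eta/v=(\lambda_I-1)\gamma_1\eta\le1/2$, it follows that

$$\lambda-\lambda_I\le2\lambda_I(\lambda_I-1)\gamma_1\eta .$$

Now apply (6) and $\log(1+a)\le a$. ∎

### B. An Estimate in the Symbol Probabilities Alone

A small $\delta$ does not in general imply a small $\kappa$: a nearly deterministic encoder with many small cells has $\kappa\approx1$. We exclude such encoders in two steps. The first bounds the multiplier, by showing that stability limits the weighted boundary area of the cells.

**Lemma 5.** *There is $\delta_1>0$, depending only on the source and $I$, such that every stable fixed point with $\delta\le\delta_1$ has $\lambda\le8/(\rho_n^2v)$.*

*Proof.* If vectors $a_j$ satisfy $\sum_jw_ja_j=0$, then $a_j=\sum_{k\ne j}w_k(a_j-a_k)$. The Cauchy–Schwarz inequality gives

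$$\sum_j\frac{w_j|a_j|^2}{1-w_j}\le\sum_{j,k}w_jw_k|a_j-a_k|^2=2\sum_jw_j|a_j|^2. \tag{9}$$

Put $\epsilon_j=E[w_j\hat d_j^{\,2}/(1-w_j)]$. Then $\beta_j^2\le\alpha_j\epsilon_j$, and $\sum_j\epsilon_j\le2$ by (9). Hence $J=\{j:\epsilon_j\le1/2\}$ omits at most three symbols. As $E\zeta^2\le1$, inequality (8) gives

$$\sum_{j\in J}\alpha_j\le\frac2{\lambda\rho_n^2}. \tag{10}$$

Next, (9) with $a_j=\nabla\log w_j$ and Lemma 1 give

$$\sum_jE\frac{|\nabla w_j|^2}{w_j(1-w_j)}\le2E|U|^2\le2\lambda n\gamma_1 .$$

When this is combined with (10) by the Cauchy–Schwarz inequality, the multiplier cancels:

$$\sum_{j\in J}E\big[|\xi_j|\,|\nabla w_j|\big]\le2\sqrt{n\gamma_1}/\rho_n .$$

Therefore the functions $g_j=\xi_jw_j\varphi$ satisfy, with respect to Lebesgue measure,

$$\sum_{j\in J}\|\nabla g_j\|_1\le1+2\sqrt{n\gamma_1}/\rho_n+\sqrt n=:C_1 .$$

For $L>0$, let $\varphi_L=\min_{|x|\le L}\varphi(x)$ and $A_j=\{x:|x|\le L,\ w_j(x)>1/2\}$. The volume of $A_j$ is at most $2\delta/\varphi_L$. We apply Hölder's inequality and the Sobolev inequality $\|g\|_{n/(n-1)}\le\|\nabla g\|_1$ [18], whose left side is the supremum norm when $n=1$. For the event $\mathcal A=\{T\in J,\ X\in A_T\}$, they give

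$$E[|\xi|\mathbf 1_{\mathcal A}]=\sum_{j\in J}\int_{A_j}|g_j|\le C_1(2\delta/\varphi_L)^{1/n}.$$

By Lemma 4, $E|\xi|^3$ is bounded by an absolute constant. The Cauchy–Schwarz inequality then gives $E[\xi^2\mathbf 1_{\mathcal A}]\le C_2(\delta/\varphi_L)^{1/(2n)}$, where $C_2$ depends only on the source.

Outside the events $\{T\notin J\}$, $\{|X|>L\}$ and $\mathcal A$, we have $T\in J$ and $1-w_T(X)\ge1/2$. Thus, for $\delta\le1/3$,

$$v\le E\xi^2\le\psi(3\delta)+\psi\big(P(|X|>L)\big)+C_2(\delta/\varphi_L)^{1/(2n)}+2\sum_{j\in J}\alpha_j .$$

Choose $L$, and then $\delta_1$, so that the first three terms sum to at most $v/2$. The claim follows from (10). ∎

The second step shows that a bounded multiplier makes the encoder soft.

**Lemma 6.** *For $\lambda_0<\infty$ and $\varepsilon\in(0,1)$, every fixed point with $\lambda\le\lambda_0$ satisfies $\kappa\le C\delta^{1-\varepsilon}$, where $C$ depends only on the source, $\lambda_0$ and $\varepsilon$.*

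*Proof.* Let $\theta=\varepsilon/2$ and $k=\lceil n/\theta\rceil$. The Gagliardo–Nirenberg inequality [18] states that

$$\|g\|_{k(n+k)/n}\le C\|\nabla g\|_k^{n/(n+k)}\|g\|_k^{k/(n+k)},\qquad g\in W^{1,k}(\mathbb R^n).$$

For $g=q_j^{1/k}$, it reads $\int q_j^{1+k/n}\le C\int q_j|\nabla\log q_j|^k$. Averaging over $j$ and using Lemma 1,

$$E\,q_T(X)^{k/n}\le C\,E|U-X|^k\le C' .$$

Hence $P(q_T(X)>\delta^{-\theta})\le C'\delta$. On the complementary event, $w_T(X)=r_Tq_T(X)/\varphi(X)\le\delta^{1-\theta}/\varphi(X)$. Since $w\le w^{1-\theta}$ on $[0,1]$,

$$\kappa\le C'\delta+\delta^{(1-\theta)^2}\int\varphi^{\theta}.$$

Finally, $(1-\theta)^2\ge1-\varepsilon$. ∎

These estimates give the main result.

**Theorem 4.** *Fix a jointly Gaussian source, a threshold $0<I<I(X;Y)$ and $\varepsilon\in(0,1)$. There are $\delta_0>0$ and $C<\infty$, independent of $N$, such that every stable fixed point with $\delta\le\delta_0$ satisfies*

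$$0\le I(T;X)-R(I)\le C\,\delta^{1-\varepsilon}.$$

*In particular, this holds for every such fixed point that is a local minimum of (1).*

*Proof.* For small $\delta$, Lemmas 5 and 6 give $\kappa\le C\delta^{1-\varepsilon/2}$. Hence $\eta\le C'\delta^{1-\varepsilon}$, and Theorem 3 applies once $\delta_0$ is small enough. The last sentence follows from Lemma 2. ∎

Appendix A shows that $\Delta\to0$ forces $\delta\to0$, and that local minima with $\delta\to0$ exist. Hence *a sequence of stable fixed points approaches $R(I)$ if and only if its largest symbol probability tends to zero.*

## V. Persistent Local Minima for Finite Sources

In this section, $X$ has a positive distribution $p$ on a finite alphabet. The channel rows $s_x=P_{Y|X=x}$ are positive distributions on a finite alphabet.

### A. A Criterion in Terms of Posteriors

Following the supporting hyperplane method of Witsenhausen and Wyner [19], we associate with a fixed point the function

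$$\Psi(q)=\sum_xq(x)\log\frac{q(x)Z(x)}{p(x)}+\lambda H\Big(\sum_xq(x)s_x\Big).$$

By (2), $q_j=pe^{-\lambda d_j}/Z$. Substitution shows that $\Psi(q_j)=0$ and that $q_j$ is a critical point of $\Psi$ on the simplex. Any encoder $T'$, with probabilities $r_j'$ and posteriors $q_j'$, satisfies

$$\sum_jr_j'\Psi(q_j')=I(T';X)-I(T;X)-\lambda\big(I(T';Y)-I\big). \tag{11}$$

Indeed, the two sides differ by a constant independent of $T'$, and both vanish at $T'=T$. Let $m_j$ be the maximal correlation of $X$ and $Y$ given $T=j$. Its role in splitting is known from [10], [12].

**Lemma 7.** *(a) If $\lambda m_j^2<1$ for every $j$, then every refinement of the fixed point is a local minimum of (1).*

*(b) If $\Psi(\mathbf 1_o)<0$ for the point mass at some input $o$, then $\Delta>0$.*

*Proof.* (a) Let $E[a(X)\mid T=j]=0$. The second derivative of $\Psi$ at $q_j$ in the direction $q_ja$ is

$$E[a^2\mid T=j]-\lambda E\big[E[a\mid Y,T]^2\mid T=j\big]\ge(1-\lambda m_j^2)E[a^2\mid T=j].$$

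Hence $\Psi\ge0$ near each $q_j$. A feasible triple sufficiently close to a given refinement has all its posteriors in these neighborhoods. By (11), its objective is at least $I(T';X)\ge I(T;X)$.

(b) Take the encoder $w_j\propto r_je^{-\mu d_j}$, and redirect the input $o$ to a new symbol with probability $t$. The relevance is smooth in $(t,\mu)$, since the new symbol contributes a term linear in $t$. Its $\mu$-derivative at $(0,\lambda)$ is $E\operatorname{Var}(d_T(X)\mid X)>0$. Thus some $\mu=\lambda+O(t)$ keeps the relevance equal to $I$. The old posteriors move by $O(t)$, so (11) gives

$$I(T';X)-I(T;X)=t\,p(o)\Psi(\mathbf 1_o)+O(t^2)<0$$

for small $t>0$. ∎

### B. Construction for Product Sources

We assign one symbol to every input word except one. The omitted word is shared among at least $n$ neighbors, and none of them receives enough of it to become unstable.

**Theorem 5.** *Consider a positive finite source with $M\ge2$ inputs and pairwise distinct channel rows. There are $n\ge1$, $I>0$ and $g>0$ with the following property. For every $k\ge1$, the $nk$-fold product source has a fixed point with threshold $kI$ and $\Delta\ge kg$, all of whose refinements are local minima of (1).*

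*Proof.* Let $B\ge1$ bound all the single-letter ratios $p(a)/p(b)$ and $s_a(y)/s_b(y)$. Label the inputs so that $D_0=\min_{a\ne b}D(s_a\|s_b)=D(s_0\|s_1)$. For large $n$, put $\lambda=2(\log n)/D_0$.

Now let $p$ and $s$ refer to the $n$-fold product, and let $|x-t|$ denote Hamming distance. Then

$$e^{-\lambda D(s_x\|s_t)}\le n^{-2|x-t|}.$$

Equality holds when $x=o=(0,\dots,0)$ and $t$ is obtained from $o$ by changing one letter to $1$. The bottleneck symbols will be the words $t\ne o$.

First, we construct a fixed point. Let $\mathcal K$ be the set of pairs $(r,z)$ satisfying

$$\tfrac12\le r_t/p(t)\le2,\qquad |\log(z_t(y)/s_t(y))|\le1/\lambda\qquad\text{for all }t,y .$$

This set is compact and convex, and it is nonempty once $p(o)\le1/2$. On $\mathcal K$,

$$\frac1{2e}\le\frac{r_te^{-\lambda d_t(x)}}{p(t)\,e^{-\lambda H(s_x)-\lambda D(s_x\|s_t)}}\le2e. \tag{12}$$

Let $w_t=r_te^{-\lambda d_t}/Z$. For $x\ne o$, bound $Z(x)$ below by its term $t=x$. Bound $Z(o)$ below by the $n$ terms just described. Since $(2e)^2<30$,

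$$p(x)w_t(x)\le30\,p(t)\,n^{-2|x-t|}\quad(x\ne o),\qquad p(o)w_t(o)\le30Bn\,p(t)\,n^{-2|o-t|}.$$

Assume $n^2\ge B$ and put $\nu=30[(1+MB/n^2)^n-1]+30B^2/n=O(1/n)$. Summing these estimates gives

$$\sum_{x\ne t}p(x)w_t(x)B^{|x-t|}\le\nu\,p(t),\qquad 1-w_t(t)\le\nu. \tag{13}$$

Let $(r^+,z^+)$ be the marginal and the decoders induced by $w$. By (13), both $r_t^+/p(t)$ and $r_t^+z_t^+(y)/(p(t)s_t(y))$ lie in $[1-\nu,1+\nu]$. Since $\lambda\nu\to0$, the continuous map $(r,z)\mapsto(r^+,z^+)$ preserves $\mathcal K$ for large $n$. Brouwer's theorem gives a solution of (2) with $I:=I(T;Y)$. The encoder is not constant by (13), so the decoders are not all equal and $I>0$. Positivity of $w$ and distinctness of the rows give $I<I(X;Y)$.

Second, we check the two conditions of Lemma 7. The squared maximal correlation is at most the $\chi^2$-information, so (13) gives

$$m_t^2\le\sum_{x,y}q_t(x)\frac{s_x(y)^2}{z_t(y)}-1\le\Big(\frac{1+\nu}{1-\nu}\Big)^2-1=O(1/n).$$

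Hence $\lambda m_t^2<1$ for large $n$. Moreover, (12) gives

$$e^{\Psi(\mathbf 1_o)}=\frac{Z(o)e^{\lambda H(s_o)}}{p(o)}\le2e\sum_{t\ne o}(B/n^2)^{|o-t|}\le\nu<1 .$$

Fix such an $n$. By Lemma 7(b), the excess rate $g$ is positive.

Finally, take $k$ independent copies of this fixed point. They form a fixed point with multiplier $\lambda$ and threshold $kI$. The optimal rate at that threshold is at most $kR(I)$, so $\Delta\ge kg$. The maximal correlation of a product of independent pairs is the largest of their maximal correlations [20]. Thus Lemma 7(a) applies for every $k$. ∎

Splitting each symbol into $L$ equal copies gives $\delta,\kappa\le1/L$ without changing $\Delta$. Hence the analogues of Theorems 2–4 all fail for these product sources.

Taking powers is necessary for the Bernoulli model of [3]. Suppose that a single-letter fixed point remains a local minimum after halving. Move the two copies of a posterior in opposite directions, and restore the relevance as in Lemma 7(b). Then (11) gives $\Psi''(q_j)\ge0$. In terms of the bias $a$ of $q$ and the correlation $\rho$ of the source,

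$$\Psi''=\frac1{1-a^2}-\frac{\lambda\rho^2}{1-\rho^2a^2}.$$

This is negative on at most one interval, a property that holds for every binary $X$ [21]. Since $I>0$, there are two distinct posteriors. They are critical zeros of $\Psi$, so one lies in each of the two convex pieces. Thus $\Psi\ge0$ on these pieces and, by concavity, between them. By (11), $\Delta=0$.

## VI. Conclusion

For jointly Gaussian sources, a local minimum at which ABP stops is nearly optimal exactly when none of its symbols is heavy. The multiplier certifies the error, and halving the symbols exposes a descent direction at every suboptimal fixed point. For powers of positive finite sources, there are bad local minima that no refinement removes. These results describe fixed points. They do not assert that ABP reaches a small $\delta$ from a random start, and we do not know whether the exponent in Theorem 4 is optimal.

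## Appendix

### A. Converse and Existence for the Gaussian Model

**Theorem 6.** *(a) If a sequence of finite-alphabet encoders has $I(T;Y)\ge I$ and $I(T;X)\to R(I)$, then $\max_jP(T=j)\to0$.*

*(b) There is a sequence of fixed points that are local minima of (1) and have $\delta\to0$.*

*Proof.* (a) Let $\ell_i(W)=I(W;X_i)-\lambda_II(W;Y_i)$, and let $\ell_i^*$ be its infimum over $W\leftrightarrow X_i\leftrightarrow Y_i$. The Gaussian solution gives $\sum_i\ell_i^*=R(I)-\lambda_II$. The chain rule and data processing give

$$I(T;X)-\lambda_II(T;Y)\ge\sum_i\ell_i(T,Y_1,\dots,Y_{i-1}).$$

Hence $\ell_1(T)\to\ell_1^*$.

For the law of a real variable $A$ independent of $S_1$, define

$$\Gamma(A)=\lambda_I\,h\Big(\rho_1A+\sqrt{1-\rho_1^2}\,S_1\Big)-h(A)-c_0,$$

with $c_0$ chosen so that $\Gamma$ vanishes at $\mathcal N(0,v)$. The entropy power inequality and its equality case [17] show that $\Gamma\ge0$, with equality only for Gaussian laws of variance $v$. Moreover, $\ell_1(T)-\ell_1^*$ is the average of $\Gamma$ over the conditional laws of $X_1$ given $T$.

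The centered laws with variance at most $K$ form a weakly compact set. On this set $h(A)$ is upper semicontinuous and the smoothed entropy is continuous, so $\Gamma$ is lower semicontinuous. Also, $P(\operatorname{Var}(X_1\mid T)>K)\le1/K$. It follows that the centered conditional law of $X_1$ converges weakly to $\mathcal N(0,v)$, in probability over $T$.

Since $X_1\sim\mathcal N(0,1)$, characteristic functions now show that $E[X_1\mid T]$ converges in law to $\mathcal N(0,1-v)$. This law has no atoms, which proves (a).

(b) Encoders with $N$ symbols form a weak-* compact subset of $L^\infty$. On it, $I(T;X)$ is lower semicontinuous and $I(T;Y)$ is continuous. Quantizing Gaussian optima with thresholds slightly above $I$ shows that the $N$-symbol problem is feasible for large $N$ and that its minimum tends to $R(I)$.

Take a minimizer, delete empty symbols, and merge symbols with equal decoders. With its induced $r$ and $z$, it is a global minimum of (1) on the remaining alphabet. By (a), these minima have $\delta\to0$. It remains to verify (2).

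For fixed $r$ and $z$, the problem in $w$ is convex. If $E\min_jd_j(X)+\hat I<0$, Slater's condition holds. The KKT conditions then give (2), since $\lambda=0$ would force $I(T;Y)=0$.

Otherwise, $w$ is supported on $\arg\min_jd_j(x)$. The functions $d_j$ are real analytic. They are distinct because $E[d_k(X)-d_j(X)\mid T=j]=D(z_j\|z_k)>0$. Ties therefore have probability zero, and $T$ is a function of $X$. But then $I(T;X)=H(T)\ge\log(1/\delta)$, which is impossible for large $N$. ∎

### B. The IR Case

The IR model of [3] minimizes $E\,d_T(X)$ subject to $f(w,r)\le R$. Its fixed points satisfy (2), with $I$ equal to the attained relevance and $I(T;X)=R$.

If $Q_i(c)<0$, the curve of Lemma 2 lowers $f$ without changing $E\,d_T(X)$. Since $F_{\mu\mu}<0$, a small further increase of $\mu$ lowers $E\,d_T(X)$ while keeping $f\le R$. Hence every fixed point that is a local minimum of the Gaussian IR model is stable, and Theorems 3 and 4 apply to it. By convexity of the RI function, its relevance is within $\Delta/\lambda_I$ of the optimum at rate $R$.
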